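\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\allowdisplaybreaks
\newtheorem{thm}{Theorem}[section]
\newtheorem{pro}[thm]{Proposition}
\numberwithin{equation}{section}
\newcommand{\Z}{\mathbb{Z}}

\begin{document}

\title{\bf Sharp one-standard-deviation bounds in every dimension for Poisson multinomial and determinantal counts with integer means}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf Abstract:} Let $X$ be a random vector in $\Z^d$ with integer means, and let $f(X)$ be the probability that all its coordinates lie simultaneously within one standard deviation of their means. For a binomial variable, Guo, Hu and Wang showed that the infimum of $f$ is $1/e$. We prove that $f(X)\ge e^{-d}$ for every Poisson multinomial vector with integer means, and that this bound is sharp for every $d$. The same holds for sums of independent strongly Rayleigh $0$--$1$ vectors and for the counts of a Hermitian determinantal process in disjoint sets, again with integer means. The case in which all means equal one contains the van der Waerden bound for permanents in its exponential form. For the multinomial distribution we find the exact minimum for each number of trials. For vectors with integer means and a Lorentzian generating polynomial we prove that $f(X)\ge\kappa^d$, where $\kappa=0.24197\ldots$ is the best possible base.

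\section{Introduction and main results}

Write $B(n,p)$ for a binomial variable with $n$ trials and success probability $p$. {\it Chv\'atal's theorem} concerns those with an integer mean: for $n\ge2$, the integer nearest to $2n/3$ minimizes $P(B(n,k/n)\le k)$ over $k$. See Janson \cite{Ja}, Barabesi et al.\ \cite{BPR} and Sun \cite{Su}.

{\it Tomaszewski's theorem}, proved by Keller and Klein \cite{KK}, states that a weighted sum of independent fair signs lies within one standard deviation of its mean with probability at least $1/2$. Chebyshev's inequality says nothing at this distance. The same probability has been studied for the Gamma distribution \cite{SHSa} and for other infinitely divisible distributions \cite{SHSb,ZHS}. Guo, Hu and Wang \cite{GHW} considered it for Chv\'atal's family $B(n,k/n)$ and showed that its minimum over $k$ is
$$g_n:=(1-1/n)^{n-1}\qquad(g_1=1),$$
which decreases to $1/e$.

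We study this problem for random vectors. If $X=(X_1,\ldots,X_d)$ has means $\mu_j$ and standard deviations $\sigma_j$, put
$$f(X):=P(|X_j-\mu_j|\le\sigma_j\ \mbox{for all}\ j).$$
For Gaussian vectors, the inequality of Khatri \cite{Kh} and \v{S}id\'ak \cite{Si} gives $f(X)\ge(0.6826\ldots)^d$. A basic discrete counterpart is a {\it Poisson multinomial} vector: $n$ balls are thrown independently, each with its own distribution, and $X_j$ counts the balls in cell $j$. A ball may miss all $d$ cells. Now the assumption of integer means cannot be dropped, since one ball and three equally likely cells give $f(X)=0$.

With integer means, the problem contains a classical one. If ball $i$ falls in cell $j$ with probability $a_{ij}$ and $A=(a_{ij})$ is doubly stochastic, then $\mu_j=1$, $\sigma_j<1$ and $f(X)={\rm per}(A)$. Friedland \cite{Fr} proved that ${\rm per}(A)\ge e^{-n}$, and Egorychev \cite{Eg} and Falikman \cite{Fa} obtained van der Waerden's conjectured bound $n!/n^n$. Gurvits \cite{Gu} proved the general inequality
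\begin{equation}\label{gur}
P(X=\mu)\ge\prod_{j=1}^d\frac{\mu_j^{\mu_j}e^{-\mu_j}}{\mu_j!}
\end{equation}
for vectors with integer means and a stable, or strongly log-concave, generating polynomial. For later developments see \cite{AO,BLP,GKL,LM}. The right side of (\ref{gur}) tends to zero as the means grow, so it gives no uniform bound on $f$. The Berry--Esseen argument of \cite{GHW} has an additive error, and is not suited to exponentially small probabilities.

A real polynomial is {\it stable} if it does not vanish when all variables have positive imaginary part. A random vector $\xi\in\{0,1\}^N$ is {\it strongly Rayleigh} \cite{BBL} if $E[z^\xi]$ is stable, where $z^\xi=\prod_i z_i^{\xi_i}$. Examples are the indicator vectors of the cell chosen by one ball, of a simple random sample, and of a uniform spanning tree. Our main result is the following.

\begin{thm}\label{t1}
Let $X$ have integer means and be of one of the following types:
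\begin{itemize}
\item[(i)] a finite sum of independent strongly Rayleigh vectors in $\{0,1\}^d$, for example a Poisson multinomial vector;
\item[(ii)] the vector of counts, in $d$ disjoint relatively compact Borel sets, of a determinantal point process with a Hermitian locally trace class kernel.
\end{itemize}
Then $f(X)\ge e^{-d}$. For every $d$ and each type, the infimum of $f(X)$ is $e^{-d}$.
\end{thm}

We deduce it from a statement about all strongly Rayleigh vectors.

\begin{thm}\label{t2}
Let $\xi\in\{0,1\}^N$ be strongly Rayleigh with $E[\xi_i]=p_i$, and let $B_1,\ldots,B_d$ be disjoint sets of indices. Put
$$X_j=\sum_{i\in B_j}\xi_i,\qquad \mu_j=\sum_{i\in B_j}p_i,\qquad s_j^2=\sum_{i\in B_j}p_i(1-p_i).$$
If all $\mu_j$ are integers, then
\begin{equation}\label{main}
P(|X_j-\mu_j|<\max\{s_j,1\}\ \mbox{for all}\ j)\ge e^{-d}.
\end{equation}
For arbitrary means, $P(|X_j-\mu_j|\le s_j+1\ \mbox{for all}\ j)\ge e^{-d}$.
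\end{thm}

For identically distributed balls we obtain the exact minimum. The case $d=1$ is the theorem of \cite{GHW}.

\begin{thm}\label{t3}
Fix $1\le d\le n$. For integers $k_1,\ldots,k_d\ge0$ with sum at most $n$, let $f_n(k_1,\ldots,k_d)=f(X)$, where each of $n$ independent balls falls in cell $j$ with probability $k_j/n$. Then
$$\min f_n(k_1,\ldots,k_d)=f_n(1,\ldots,1)=\prod_{i=0}^{d-1}g_{n-i}=\frac{n!\,(n-d)^{n-d}}{(n-d)!\,n^n}.$$
\end{thm}

Call a bounded random vector $X\in\Z_{\ge0}^d$ {\it Lorentzian} if, for some $n\ge2$, $E[z_0^{n-X_1-\cdots-X_d}z^X]$ is a Lorentzian polynomial in the sense of Br\"and\'en and Huh \cite{BH}. The definition is recalled in Subsection 2.1. This class contains the vectors $X$ of Theorem \ref{t2}, and the counts in disjoint sets of a uniform random basis of any matroid. The bound (\ref{gur}) is unchanged for this class, but the answer to our problem is different. Define
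$$\vartheta(a):=\sum_{k\in\Z}e^{-ak^2},\qquad \kappa:=\max_{a>0}\frac{e^{-a}}{\vartheta(a)}=0.24197\ldots.$$
By Poisson summation, $\kappa$ is within $10^{-8}$ of $(2\pi e)^{-1/2}$.

\begin{thm}\label{t4}
Every Lorentzian vector with integer means satisfies $f(X)\ge\kappa^d$. For each $\kappa'>\kappa$ and all large $d$, there is such a vector with $f(X)<(\kappa')^d$.
\end{thm}

If the variables within a block $B_j$ are dependent, then $s_j$ may exceed $\sigma_j$. For that class, with integer means, our results place the best base for $f(X)$ in $[\kappa,1/e]$ but do not determine it.

The proofs build on Gurvits's method of treating one variable at a time, an inequality of Anari and Oveis Gharan \cite{AO}, Sampford's sampling design \cite{Sa} and a theorem of Hoeffding \cite{Ho}. The main new steps are the passage from smooth weights to boxes in Proposition \ref{box} and the sharp estimate in Proposition \ref{small}.

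\section{Proofs}

Subsections 2.1 and 2.2 bound the probability of a box by a product with one factor for each coordinate. Subsections 2.3 and 2.4 estimate this factor for small and for large variance. Theorems \ref{t1} and \ref{t2} are proved in Subsection 2.5, and Theorems \ref{t3} and \ref{t4} in Subsections 2.6 and 2.7. A sequence $(c_k)_{k\in\Z}$ is called {\it log-concave} if it is nonnegative, its support is an interval (possibly empty), and $c_k^2\ge c_{k-1}c_{k+1}$ for all $k$.

\subsection{Log-concavity and boxes}

Let $\Phi=\sum_\alpha a_\alpha z^\alpha/\alpha!$ be homogeneous of degree $n\ge2$ with $a_\alpha\ge0$, and let ${\bf e}_i$ denote the unit vectors. By \cite[Section 2]{BH}, $\Phi$ is Lorentzian exactly when the following two conditions hold.
\begin{itemize}
\item[(L1)] If $\alpha,\alpha'$ are in the support and $\alpha_i>\alpha'_i$, then $\alpha-{\bf e}_i+{\bf e}_l$ is in the support for some $l$ with $\alpha_l<\alpha'_l$.
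\item[(L2)] For each $\beta$ of degree $n-2$, the matrix $H=(a_{\beta+{\bf e}_i+{\bf e}_l})_{i,l}$ has at most one positive eigenvalue.
\end{itemize}
We use three more facts from that section. Homogeneous stable polynomials with nonnegative coefficients are Lorentzian. Linear substitutions with nonnegative coefficients preserve the Lorentzian property. The coefficients of a bivariate Lorentzian polynomial form a log-concave sequence.

For polynomials with nonnegative coefficients, stability is preserved by identifying variables, by setting a variable equal to $1$, and by homogenization \cite[Theorem 4.5]{BBL}. Hence the vector $X$ of Theorem \ref{t2} is Lorentzian.

The next closure property is of a familiar kind (compare \cite{BLP,LM}).

\begin{pro}\label{lc}
Let $X$ be Lorentzian, fix $j$, and let $w_l$, $l\ne j$, be log-concave sequences. Then $c_k=E[1_{\{X_j=k\}}\prod_{l\ne j}w_l(X_l)]$ is log-concave.
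\end{pro}

\begin{proof}
We first check that replacing $a_\alpha$ by $a_\alpha w(\alpha_l)$, with $w$ log-concave, preserves (L1) and (L2). In (L1), each coordinate of the new point lies between those of $\alpha$ and $\alpha'$, so (L1) is preserved.

For (L2), put $k=\beta_l$. If $w(k)=0$, the new quadratic form vanishes on a coordinate hyperplane, and so has at most one positive eigenvalue. Otherwise, let $D$ be the identity matrix with its $l$-th diagonal entry changed to $w(k+1)/w(k)$. The new matrix is
$$w(k)DHD-H_{ll}\left(\frac{w(k+1)^2}{w(k)}-w(k+2)\right){\bf e}_l{\bf e}_l^{T},$$
which again has at most one positive eigenvalue.

Apply this to every $l\ne j$, and then set $z_l=z_0$ for these $l$. The result is the Lorentzian (or zero) polynomial $\sum_kc_kz_j^kz_0^{n-k}$.
\end{proof}

For a probability mass function $u$ on $\Z$ and an integer $R\ge1$, define
$$K(u,R):=\max_ku(k)+\frac1{2R-1}\sum_{|k|\ge R}u(k).$$

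\begin{pro}\label{box}
Let $X$ be Lorentzian, $\mu\in\Z^d$ and $Y=X-\mu$. For log-concave probability mass functions $u_1,\ldots,u_d$ and integers $R_j\ge1$,
$$P(|Y_j|<R_j\ \mbox{for all}\ j)\ge\prod_{j}\frac1{K(u_j,R_j)}\cdot\inf_{t\in(0,\infty)^d}E\Big[\prod_ju_j(Y_j)t_j^{Y_j}\Big].$$
\end{pro}

\begin{proof}
We claim that every finitely supported log-concave sequence $c$ satisfies
\begin{equation}\label{one}
\inf_{t>0}\sum_kc_ku(k)t^k\le K(u,R)\inf_{t>0}\sum_{|k|<R}c_kt^k.
\end{equation}
If $c$ vanishes at all positive or at all negative integers, the left side is $c_0u(0)$ and the claim is clear. So assume $c_{-1},c_0,c_1>0$. Neither side changes if $c_k$ is replaced by $c_kt_0^k$ with $t_0>0$.

If $R=1$, we may thus assume $c_0=c_1$. Then $c_k\le c_0$ for all $k$, and (\ref{one}) follows from $K(u,1)\ge1$.

If $R\ge2$, the infimum on the right is attained, and we may assume that it is attained at $t=1$. Then $\sum_{|k|<R}kc_k=0$. Let $\bar c$ be the average of $c_k$ over $|k|<R$, and suppose that $c_l>\bar c$ for some $l\ge R$. The interval $\{k:c_k\ge\bar c\}$ then meets $\{|k|<R\}$ in a set of the form $\{k_0,\ldots,R-1\}$. The numbers $(k-k_0+\frac12)(c_k-\bar c)$, $|k|<R$, are nonnegative and have sum zero. Hence $c_{R-2}=c_{R-1}=\bar c$, and log-concavity gives $c_l\le\bar c$, a contradiction. The same argument applies to $l\le-R$. Therefore
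$$\sum_kc_ku(k)\le\max_ku(k)\sum_{|k|<R}c_k+\bar c\sum_{|k|\ge R}u(k)=K(u,R)\sum_{|k|<R}c_k,$$
which proves (\ref{one}).

Now put $I(w_1,\ldots,w_d)=\inf_tE[\prod_jw_j(Y_j)t_j^{Y_j}]$ for log-concave $w_1,\ldots,w_d$. Fix $t_l$ for $l\ne j$. The weights $w_l(k)t_l^k$ are log-concave, so Proposition \ref{lc} allows us to apply (\ref{one}) in the variable $t_j$. Taking the infimum over the other $t_l$ gives
$$I(\ldots,u_j,\ldots)\le K(u_j,R_j)\,I(\ldots,1_{\{|k|<R_j\}},\ldots).$$
Use this for $j=1,\ldots,d$ in turn, and finally take $t=(1,\ldots,1)$.
\end{proof}

\subsection{A product bound}

By a {\it list} we mean a vector $p\in(0,1)^m$ whose sum $\mu$ is an integer. Let $e_k$ be the $k$-th elementary symmetric polynomial, and define
$$v(p):=\sum_ip_i(1-p_i),\qquad\gamma(p):=\prod_ip_i^{p_i}(1-p_i)^{1-p_i}\cdot\inf_{z>0}\frac{e_\mu(z)}{z^p}.$$
For the empty list, $\gamma=1$. Let $b_m$ be the mass function of $B(2m,1/2)-m$.

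In the setting of Theorem \ref{t2}, we may discard the indices outside the blocks and those with $p_i\in\{0,1\}$. This changes neither $X-\mu$ nor the $s_j$, and we assume that it has been done.

\begin{pro}\label{prod}
In Theorem \ref{t2}, suppose that the means are integers. Let $R_j\ge1$ and $m_j\ge0$ be integers, and let $p^{(j)}$ be the list $(p_i)_{i\in B_j}$ followed by $2m_j$ copies of $1/2$. Then
$$P(|X_j-\mu_j|<R_j\ \mbox{for all}\ j)\ge\prod_{j=1}^d\frac{\gamma(p^{(j)})}{K(b_{m_j},R_j)}.$$
\end{pro}

\begin{proof}
Anari and Oveis Gharan \cite[Theorem 1.1]{AO} proved the following. If $\Phi=\sum\Phi_xz^x$ and $\Psi=\sum\Psi_xz^x$ are multiaffine stable polynomials with nonnegative coefficients, and all $q_i\in(0,1)$, then
\begin{equation}\label{ao}
\sum_x\Phi_x\Psi_x\ge\prod_iq_i^{q_i}(1-q_i)^{1-q_i}\cdot\inf_{z>0}\frac{\Phi(z)}{z^q}\cdot\inf_{z>0}\frac{\Psi(z)}{z^q}.
\end{equation}
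Add $2m_j$ independent fair coins to block $j$. The enlarged vector $\tilde\xi$ is strongly Rayleigh and has mean $q=(p^{(1)},\ldots,p^{(d)})$. Put $Y=X-\mu$, fix $t\in(0,\infty)^d$, and take
$$\Phi(z)=E[t^Yz^{\tilde\xi}],\qquad\Psi(z)=\prod_je_{\mu_j+m_j}(z^{(j)}),$$
where $z^{(j)}$ denotes the variables of the enlarged block $j$. Both polynomials are stable, since positive rescaling preserves stability and each $e_k$ is stable. By Jensen's inequality, $\Phi(z)\ge z^q$.

The left side of (\ref{ao}) is the expectation of $t^Y$ on the event that, for every $j$, the enlarged block $j$ has sum $\mu_j+m_j$. Since $b_m$ is symmetric, (\ref{ao}) gives
$$E\Big[\prod_jb_{m_j}(Y_j)t_j^{Y_j}\Big]\ge\prod_j\gamma(p^{(j)}).$$
This holds for every $t$, so Proposition \ref{box} completes the proof.
\end{proof}

\begin{pro}\label{samp}
Let $p$ be a nonempty list with sum $\mu$, and let $v=v(p)$. Let $Z=\sum_i\zeta_i-\mu$, where the $\zeta_i\sim B(1,p_i)$ are independent, and put $\rho=E|Z|/(2v)$. Then
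$$\gamma(p)\ge\rho\qquad\mbox{and}\qquad\gamma(p)\ge\frac{2\rho+P(Z=0)}3.$$
\end{pro}

\begin{proof}
Put $v_i=p_i(1-p_i)$, $W=\sum_i\zeta_i(1-p_i)$ and $W'=\sum_i(1-\zeta_i)p_i$. Then $W-W'=Z$ and
$$E[W';Z=k]=\sum_iv_iP(Z-\zeta_i=k)=E[W;Z=k+1].$$
Thus $E[Z;Z=k]=E[W;Z=k]-E[W;Z=k+1]$. Summing over $k\ge0$ gives
\begin{equation}\label{dm}
E[W;Z=0]=\tfrac12E|Z|=v\rho.
\end{equation}
Hence $\nu(x)=P(\zeta=x)W(x)/(v\rho)$ is a probability distribution on the $0$--$1$ vectors $x$ with sum $\mu$. This is Sampford's design \cite{Sa}, and it has mean $p$. Indeed, both $E[\zeta_i(1-p_i)W';Z=0]$ and $E[(1-\zeta_i)p_iW;Z=0]$ are equal to
$$\sum_{l\ne i}v_iv_lP(Z-\zeta_i-\zeta_l=-1).$$
Since $W=W'$ on $\{Z=0\}$, subtraction gives $E[(\zeta_i-p_i)W;Z=0]=0$.

Put $w=W/v$. Then $E_\nu[w]=1$ and $E_\nu[1/w]=P(Z=0)/\rho$. By Jensen's inequality,
\begin{align*}
\log e_\mu(z)&=\log E_\nu[z^x/\nu(x)]\ge\log z^p-E_\nu[\log\nu(x)]\\
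&=\log z^p-\sum_i\big(p_i\log p_i+(1-p_i)\log(1-p_i)\big)+\log\rho-E_\nu[\log w].
\end{align*}
So $\gamma(p)\ge\rho\exp(-E_\nu[\log w])$. As $E_\nu[\log w]\le0$, the first inequality follows.

On $\{Z=0\}$ we have $W=\frac12\sum_i|\zeta_i-p_i|\ge v/2$, so $w\ge1/2$. In this range
$$\log w\le\tfrac13(2w-1-1/w),$$
because the right side minus the left side vanishes at $1$ and has derivative $(2w-1)(w-1)/(3w^2)$. Using $e^x\ge1+x$, we obtain
$$\gamma(p)\ge\rho\exp\left(\frac{P(Z=0)/\rho-1}3\right)\ge\frac{2\rho+P(Z=0)}3.$$
\end{proof}

\subsection{The case of variance at most one}

\begin{pro}\label{small}
Every list with $v(p)\le1$ satisfies $\gamma(p)\ge1/e$.
\end{pro}

\begin{proof}
We may assume that $p$ is nonempty. We first show that appending a list $p'$, with sum $\mu'$, cannot increase $\gamma$. Given $z>0$, multiply $z$ by a scalar so that the log-concave sequence $e_k(z)$ is maximal at $k=\mu$. This does not change $e_\mu(z)/z^p$. With $z_i'=p_i'/(1-p_i')$ we have
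$$e_{\mu+\mu'}(z,z')\le e_\mu(z)\prod_i(1+z_i'),\qquad (p_i')^{p_i'}(1-p_i')^{1-p_i'}\frac{1+z_i'}{(z_i')^{p_i'}}=1.$$
Hence $\gamma(p,p')\le\gamma(p)$. If $v(p)<1$, append $(x,x,1-x,1-x)$ with $4x(1-x)=1-v(p)$. We may therefore assume that $v(p)=1$. By Proposition \ref{samp}, it remains to prove
\begin{equation}\label{goal}
E[\max\{|Z|,1\}]\ge3/e=1.10363\ldots.
\end{equation}

For every list we have $E[Z^4]=3v^2+v-6\sum_iv_i^2$, which is at most $4$ when $v=1$. Define
$$h(y):=\max\{|y|,1\}-\frac{y^2-1}4+\frac{y^4-4}{250}.$$
Then (\ref{goal}) follows if $E[h(Z)]\ge3/e$. We prove this for lists of {\it any} variance.

By Hoeffding \cite[Corollary 2.1]{Ho}, the minimum of the expectation of a function of $\sum_i\zeta_i$, over $p\in[0,1]^m$ with a given sum, is attained at a point whose coordinates in $(0,1)$ are all equal. Our sum is an integer, so only Chv\'atal's family $Z=B(n,k/n)-k$ has to be considered. Since $h$ is even, we may take $k\le n/2$.

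Put $v=k(n-k)/n$ and $b=P(Z=0)$. Here $W=v$ on $\{Z=0\}$, so (\ref{dm}) is de Moivre's formula $E|Z|=2vb$. Thus
$$E[h(Z)]=(2v+1)b-\frac{v-1}4+\frac{3v^2+v-6v^2/n-4}{250}.$$

{\it Case 1}: $k=0$, or $(n,k)=(2,1),(3,1),(4,2),(5,2)$. The values of $E[h(Z)]$ are, respectively,
$$1.234,\quad1.111,\quad1.1088\ldots,\quad1.119,\quad1.1242\ldots.$$

{\it Case 2}: $k=1$ and $n\ge4$. Put $x=1/n\le1/4$, so that $v=1-x$. Since $\log b=-1+\sum_{i\ge1}\frac{x^i}{i(i+1)}$, we have $b\ge e^{-1}(1+\frac x2+\frac{7x^2}{24})$. It follows that
\begin{align*}
E[h(Z)]-\frac3e&\ge-\frac1e\left(\frac x2+\frac{x^2}8+\frac{7x^3}{12}\right)+\frac x4+\frac{-13x+15x^2-6x^3}{250}\\
&\ge x(0.014+0.014x-0.24x^2)>0.
\end{align*}

{\it Case 3}: $k\ge2$ and $n\ge6$. Now $v\ge4/3$. The Stirling bounds
$$1\le \frac{m!}{\sqrt{2\pi m}\,(m/e)^m}\le e^{1/(12m)}$$
and the identity $\frac1k+\frac1{n-k}=\frac1v$ give $b\ge(2\pi v)^{-1/2}(1-\frac1{12v})$. With $s=\sqrt v$, we get
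$$(2v+1)b\ge\frac{2v+\frac56-\frac1{16}}{\sqrt{2\pi v}}\ge0.7978s+\frac{0.307}s.$$
Using also $v/n\le1/4$, we find
$$E[h(Z)]\ge\ell(s):=0.7978s+\frac{0.307}s-0.252s^2+0.012s^4+0.234.$$
We have
$$\ell'(s)=0.7978-\frac{0.307}{s^2}-(0.504s-0.048s^3).$$
The last bracket increases up to $s=\sqrt{3.5}$, where it takes its maximum. For $\sqrt{4/3}\le s\le1.35$, the two subtracted terms are at most $0.231$ and $0.563$. For $s\ge1.35$, they are at most $0.1685$ and $0.629$. So $\ell'>0$ on $[\sqrt{4/3},\infty)$, and $\ell(s)\ge\ell(\sqrt{4/3})>1.106$.
\end{proof}

\subsection{The case of large variance}

\begin{pro}\label{large}
Let $R\ge2$ be an integer and $p$ a nonempty list with $v(p)\le3R^2/2$. Then $\gamma(p)/K(b_{R^2},R)>0.42$. If $R=2$ and $v(p)\le4$, this ratio exceeds $1/2$.
\end{pro}

\begin{proof}
We use the notation of Proposition \ref{samp}. Since $|1-p_i+p_ie^{{\rm i}\theta}|^2=1-2v_i(1-\cos\theta)$, we have $E[\cos\theta Z]\le e^{-v(1-\cos\theta)}$. For integers $y$, Fej\'er's formula reads $|y|=\frac1\pi\int_0^\pi\frac{1-\cos y\theta}{1-\cos\theta}\,d\theta$. Hence
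$$E|Z|\ge\frac1\pi\int_0^\pi\frac{1-e^{-v(1-\cos\theta)}}{1-\cos\theta}\,d\theta=\frac{4v}\pi\int_0^1\sqrt{1-x^2}\,e^{-2vx^2}dx.$$
For the equality, integrate by parts using $(1-\cos\theta)^{-1}=-(\cot\frac\theta2)'$, and substitute $x=\sin\frac\theta2$. Therefore, whenever $v\le V$,
\begin{equation}\label{rho}
\gamma(p)\ge\rho\ge\frac2\pi\int_0^\infty(1-x^2)e^{-2Vx^2}dx=\frac1{\sqrt{2\pi V}}\left(1-\frac1{4V}\right).
\end{equation}

{\it Case 1}: $R=2$. Here $K(b_4,2)=\frac{70}{256}+\frac13\cdot\frac{74}{256}<0.37$. The right side of (\ref{rho}) exceeds $0.156$ for $V=6$ and $0.186$ for $V=4$. This proves both claims.

{\it Case 2}: $R\ge3$. By (\ref{rho}), $R\gamma(p)\ge\frac{53}{54}(3\pi)^{-1/2}>0.3196$. Let $U$ be the sum of a variable with mass function $b_{R^2}$ and an independent uniform variable on $[-\frac12,\frac12]$. It is unimodal about $0$, so it satisfies Gauss's inequality $P(|U|>x)\le4E[U^2]/(9x^2)$. Thus
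$$\sum_{|k|\ge R}b_{R^2}(k)=P(|U|>R-\tfrac12)\le\frac49\cdot\frac{R^2/2+1/12}{(R-1/2)^2}<0.326.$$
Since $\binom{2m}m4^{-m}\le(\pi m)^{-1/2}$, we get
$$R\,K(b_{R^2},R)\le\pi^{-1/2}+\tfrac35\cdot0.326<0.76.$$
Finally, $0.3196/0.76>0.42$.
\end{proof}

\subsection{The case of strongly Rayleigh and determinantal counts}

\begin{proof}[Proof of Theorem \ref{t2}]
Suppose that the means are integers, and let $R_j\ge\max\{s_j,1\}$ be integers. In Proposition \ref{prod}, take $m_j=0$ if $R_j=1$, and $m_j=R_j^2$ otherwise. In the first case $K(b_0,1)=1$ and $v(p^{(j)})\le1$. In the second case $v(p^{(j)})=s_j^2+R_j^2/2\le3R_j^2/2$. If $R_j=1$ for exactly $d_1$ indices, Propositions \ref{small} and \ref{large} give
\begin{equation}\label{comb}
P(|X_j-\mu_j|<R_j\ \mbox{for all}\ j)\ge e^{-d_1}(0.42)^{d-d_1}\ge e^{-d}.
\end{equation}
The deviations are integers, so the choice $R_j=\lceil\max\{s_j,1\}\rceil$ proves (\ref{main}).

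For arbitrary means, add to block $j$ an independent variable $\eta_j\sim B(1,q_j)$, where $q_j=\lceil\mu_j\rceil-\mu_j$. Apply (\ref{main}) to the new blocks, for which $\tilde s_j^2=s_j^2+q_j(1-q_j)$, and consider the resulting event. If $\tilde s_j\le1$, then $|X_j-\mu_j|=|\eta_j-q_j|\le1$ on this event. If $\tilde s_j>1$, then $\tilde s_j-s_j\le\min\{q_j,1-q_j\}$, and so
$$|X_j-\mu_j|\le\tilde s_j+\max\{q_j,1-q_j\}\le s_j+1.$$
\end{proof}

\begin{proof}[Proof of Theorem \ref{t1}]
On the event in (\ref{main}) we have $|X_j-\mu_j|\le s_j$ for all $j$.

For type (i), let $\xi$ be the concatenation of the summands, and let $B_j$ consist of their $j$-th coordinates. Then $\xi$ is strongly Rayleigh and the variables in each block are independent. So $s_j=\sigma_j$, and the bound follows.

For type (ii), let $D_1,\ldots,D_d$ be the sets, and let $T$ be the kernel operator restricted to their union. By \cite[Theorems 2 and 3]{So}, $0\le T\le I$ and
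$$E[z^X]=\det\Big(I+\sum_j(z_j-1)1_{D_j}T\Big).$$
For each $j$, choose an orthonormal basis of $L^2(D_j)$, indexed by a set $B_j$, which consists of eigenvectors of $1_{D_j}T1_{D_j}$. Call the eigenvalues $p_i$. The matrix of $T$ in the union of these bases is the kernel of a determinantal process $\xi$ on a countable set. The determinant does not depend on the basis, so the block counts of $\xi$ have the law of $X$, and we identify them with $X$. The diagonal blocks of the matrix are diagonal. Hence the $\xi_i$ in one block are independent, and $\sigma_j^2=\sum_{i\in B_j}p_i(1-p_i)$.

Every finite subvector of $\xi$ is strongly Rayleigh \cite[Proposition 3.5]{BBL}. Keep finitely many indices of each $B_j$, so that the remaining $p_i$ have a small sum $\tau_j$. Replace the remaining variables by one independent $B(1,\tau_j)$ variable. This preserves $\mu_j$ and does not increase the variance. It changes $X$ with probability at most $2\sum_j\tau_j$. By (\ref{main}), $f(X)\ge e^{-d}-2\sum_j\tau_j$, and we let all $\tau_j\to0$.

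Finally, a vector of $d$ independent copies of $B(n,1/n)$ is Poisson multinomial, and is also of type (ii) with a diagonal kernel. It has $f=g_n^d\to e^{-d}$.
\end{proof}

\subsection{The case of the multinomial distribution}

\begin{proof}[Proof of Theorem \ref{t3}]
We prove $f_n\ge\prod_{i<d}g_{n-i}$ by induction on $d$, the case $d=0$ being trivial. A cell with $k_j=0$ can be omitted, so assume that all $k_j\ge1$.

{\it Case 1}: some $k_j=1$. Then $P(X_j=1)=g_n$. Given $X_j=1$, the other counts are multinomial with $n-1$ balls and cell probabilities $k_l/(n-1)$. They have the same means as before and no larger variances. The induction hypothesis gives the bound. If all $k_j=1$, every step is an equality.

{\it Case 2}: all $k_j\ge2$. Then $d\le n/2$. If some $k_j\ge n-1$, then $d=1$ and $f_n$ equals $1$ or $g_n$. Otherwise all $\sigma_j\ge1$. Put $R_j=\max\{2,\lceil\sigma_j\rceil\}$, so that $R_j-1\le\sigma_j\le R_j$. By (\ref{comb}), $f_n\ge(0.42)^d$.

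For $n\ge7$ this suffices, because $n-d+1\ge5$ and $g_5=0.4096$. For $n\le6$ we have $\sigma_j^2\le3/2$, so $R_j=2$ and $v(p^{(j)})\le4$. Propositions \ref{prod} and \ref{large} then give $f_n\ge2^{-d}$. This suffices because $g_m\le1/2$ for $m\ge2$.
\end{proof}

\subsection{The case of Lorentzian vectors}

\begin{proof}[Proof of Theorem \ref{t4}]
Let $a$ attain the maximum in the definition of $\kappa$. In Proposition \ref{box}, take $R_j=\lceil\max\{\sigma_j,1\}\rceil$ and $u_j(k)=e^{-ak^2/R_j^2}/C_j$, where $C_j$ is the normalizing constant. By Jensen's inequality, the infimum there is at least $\prod_j(e^{-a}/C_j)$. Grouping the terms with $lR_j\le|k|<(l+1)R_j$, we get
$$C_jK(u_j,R_j)\le1+\frac{2R_j}{2R_j-1}\sum_{l\ge1}e^{-al^2}\le\vartheta(a).$$
Hence $f(X)\ge\kappa^d$.

For sharpness we use a smoothed uniform distribution on the lattice points of a ball. Fix $\varepsilon>0$ with $\kappa e^{4\varepsilon}<\kappa'$.

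{\it Step 1: a law with a small atom at the origin.} Differentiating $\log(e^{-a}/\vartheta(a))$ shows that the law $e^{-ak^2}/\vartheta(a)$ has second moment $1$. Its entropy is therefore $\log(1/\kappa)$. Condition it on $[-L,L]$, where the integer $L\ge1$ is so large that the entropy exceeds $\log(1/\kappa)-\varepsilon$. Choose $\eta\in(0,\varepsilon)$ so that the new second moment is less than $1-3\eta$.

Put $\Lambda=\{-L,\ldots,L\}^d$, and let $|y|$ denote the Euclidean norm. By the law of large numbers, for large $d$ the product law gives mass at least $1/2$ to the points which satisfy $|y|^2\le(1-3\eta)d$ and have probability at most $(\kappa e^{2\varepsilon})^d$. So
\begin{equation}\label{count}
\#\{y\in\Lambda:|y|^2\le(1-3\eta)d\}\ge\tfrac12(\kappa e^{2\varepsilon})^{-d}.
\end{equation}

Let $\varphi(x)=\eta x+e^{q(x-1+2\eta)}$. Choose $q>0$, independently of $d$, so that $\varphi\le2\eta$ on $[0,1-3\eta]$ and $\varphi\ge1+\log(2L+1)$ on $[1-\eta,\infty)$. Put $F(s)=e^{-d\varphi(s/d)}$, and let $\lambda$ be the law on $\Lambda$ proportional to $F(|y|^2)$. By (\ref{count}) and the choice of $q$,
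$$\lambda(0)\le2(\kappa e^{4\varepsilon})^d,\qquad\lambda\big(|y|^2\ge(1-\eta)d\big)\le e^{-(1-2\eta)d}.$$
The law $\lambda$ is invariant under permutations and sign changes of the coordinates. Thus, for large $d$, every coordinate has mean $0$ and variance less than $1$, and $\lambda(0)<(\kappa')^d$.

{\it Step 2: the Lorentzian property.} For an integer $M\ge dL$, put
$$\alpha(y)=\Big(M-\sum_jy_j,\ M+y_1,\ldots,M+y_d\Big),\qquad\Phi_M=\sum_{y\in\Lambda}F(|y|^2)\frac{z^{\alpha(y)}}{\alpha(y)!},$$
where $z=(z_0,\ldots,z_d)$. We claim that $\Phi_M$ is Lorentzian for all such $M$ once $d$ is large. Its support consists of the lattice points of a box with a given coordinate sum, so (L1) holds.

For (L2), put $y_j=\beta_j-M$ for $j\ge1$. The matrix is zero unless all $|y_j|\le L+2$. Restriction to $\Lambda$ is multiplication by log-concave weights. By the proof of Proposition \ref{lc}, it is therefore enough to treat the matrix $H$ formed without this restriction.

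Let $s=|y|^2$, $r_0=0$ and $r_i=2y_i+1$ for $i\ge1$. Then $H_{il}=F(s+r_i+r_l)$, except that $H_{ii}=F(s+2r_i+2)$ for $i\ge1$. The congruent matrix
$$\hat H_{il}=\frac{H_{il}F(s)}{F(s+r_i)F(s+r_l)}$$
has all entries equal to $1$ in row and column $0$. For distinct $i,l\ge1$, Taylor's formula and $\varphi'\ge\eta$ give
$$\hat H_{il}=1-\frac{\varphi''(s/d)}d\,r_ir_l+O(d^{-2}),\qquad\hat H_{ii}\le e^{-2\eta}+O(d^{-1}),$$
with constants depending only on $\varphi$ and $L$. Hence the Schur complement of the entry $\hat H_{00}$ satisfies, as a quadratic form,
$$(\hat H_{il}-1)_{i,l\ge1}\le-\frac{\varphi''(s/d)}d\,rr^T-\big(1-e^{-2\eta}-O(d^{-1})\big)I.$$
Since $\varphi''>0$, it is negative definite for large $d$. So $H$ has exactly one positive eigenvalue.

{\it Step 3: integer means.} Fix such a $d$ and let $M\to\infty$. Since $\alpha(y)$ has coordinate sum $(d+1)M$, we have $(M!)^{d+1}/\alpha(y)!\to1$. So the law $\lambda_M$ on $\Lambda$ proportional to $F(|y|^2)/\alpha(y)!$ converges to $\lambda$.

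The function $\theta\mapsto\sum_y\lambda_M(y)e^{\theta\cdot y}$ is strictly convex and tends to infinity as $|\theta|\to\infty$. Its minimizer $\theta_M$ tends to $0$, which is the minimizer for $\lambda$. Let $Y$ have the law proportional to $\lambda_M(y)e^{\theta_M\cdot y}$, so that $E[Y]=0$, and put $X=Y+(M,\ldots,M)$. Then $X$ has integer means. It is Lorentzian, because its homogenized generating polynomial is a multiple of $\Phi_M$ with rescaled variables. The law of $Y$ tends to $\lambda$. So for large $M$ all variances are less than $1$, and $f(X)=P(Y=0)<(\kappa')^d$.
\end{proof}

\begin{thebibliography}{99}
\small
\bibitem{AO} N. Anari, S. Oveis Gharan, A generalization of permanent inequalities and applications in counting and optimization, arXiv:1702.02937.
\bibitem{BPR} L. Barabesi, L. Pratelli, P. Rigo, On the Chv\'atal--Janson conjecture, Statist. Probab. Lett. 194 (2023), 109744.
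\bibitem{BBL} J. Borcea, P. Br\"and\'en, T. M. Liggett, Negative dependence and the geometry of polynomials, J. Amer. Math. Soc. 22 (2009), 521--567.
\bibitem{BH} P. Br\"and\'en, J. Huh, Lorentzian polynomials, Ann. of Math. 192 (2020), 821--891.
\bibitem{BLP} P. Br\"and\'en, J. Leake, I. Pak, Lower bounds for contingency tables via Lorentzian polynomials, arXiv:2008.05907.
\bibitem{Eg} G. P. Egorychev, The solution of van der Waerden's problem for permanents, Adv. Math. 42 (1981), 299--305.
\bibitem{Fa} D. I. Falikman, Proof of the van der Waerden conjecture regarding the permanent of a doubly stochastic matrix, Math. Notes 29 (1981), 475--479.
\bibitem{Fr} S. Friedland, A lower bound for the permanent of a doubly stochastic matrix, Ann. of Math. 110 (1979), 167--176.
\bibitem{GHW} Z.-Y. Guo, Z.-C. Hu, R.-Y. Wang, A note on the binomial distribution motivated by Chv\'atal's theorem and Tomasewski's theorem, arXiv preprint, March 2025.
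\bibitem{Gu} L. Gurvits, On multivariate Newton-like inequalities, in: Advances in Combinatorial Mathematics, Springer, 2009, 61--78.
\bibitem{GKL} L. Gurvits, N. Klein, J. Leake, From trees to polynomials and back again: new capacity bounds with applications to TSP, arXiv:2311.09072.
\bibitem{Ho} W. Hoeffding, On the distribution of the number of successes in independent trials, Ann. Math. Statist. 27 (1956), 713--721.
\bibitem{Ja} S. Janson, On the probability that a binomial variable is at most its expectation, Statist. Probab. Lett. 171 (2021), 109020.
\bibitem{KK} N. Keller, O. Klein, Proof of Tomaszewski's conjecture on randomly signed sums, Adv. Math. 407 (2022), 108558.
\bibitem{Kh} C. G. Khatri, On certain inequalities for normal distributions and their applications to simultaneous confidence bounds, Ann. Math. Statist. 38 (1967), 1853--1867.
\bibitem{LM} J. Leake, M. Mohammadi Yekta, Log-concavity and approximate counting for totally unimodular polytopes, arXiv:2609.39917.
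\bibitem{Sa} M. R. Sampford, On sampling without replacement with unequal probabilities of selection, Biometrika 54 (1967), 499--513.
\bibitem{Si} Z. \v{S}id\'ak, Rectangular confidence regions for the means of multivariate normal distributions, J. Amer. Statist. Assoc. 62 (1967), 626--633.
\bibitem{So} A. Soshnikov, Determinantal random point fields, Russian Math. Surveys 55 (2000), 923--975.
\bibitem{Su} P. Sun, Strictly unimodality of the probability that the binomial distribution is more than its expectation, Discrete Appl. Math. 301 (2021), 1--5.
\bibitem{SHSa} P. Sun, Z.-C. Hu, W. Sun, The extreme values of two probability functions for the Gamma distribution, arXiv:2303.17487.
\bibitem{SHSb} P. Sun, Z.-C. Hu, W. Sun, Variation comparison between infinitely divisible distributions and the normal distribution, arXiv:2304.11459.
\bibitem{ZHS} J. Zhang, Z.-C. Hu, W. Sun, On the measure concentration of infinitely divisible distributions, arXiv:2310.03471.
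\end{thebibliography}

\end{document}
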